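# RESONANCE AND DIVERGENCE IN THE RESIDUAL REDUCTION ALGORITHM FOR NONSYMMETRIC SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual reduction method of Bacuta, McCracken and Shu is an Uzawa algorithm with a locally optimal velocity step. We ask whether this local optimization preserves convergence, and show that it need not, even for Oseen equations. The pressure step contains a damping factor $\theta\in(0,2)$. For a periodic Oseen problem and $\theta>(1+\sqrt5)/2$, we prove geometric divergence for an open set of winds, all small viscosities, and an open set of initial guesses. After an arbitrarily small change of the pressure inner product, this holds for every $\theta$. For equal order linear elements on fine uniform periodic meshes, divergent initial guesses exist for every $\theta$ and every nonzero constant wind, provided the mesh Péclet number is large. The cause is a parametric resonance generated by the algorithm itself. We also prove convergence, for all coercive problems, under either of two modifications: a smaller pressure step, whose order is sharp when the step may be chosen freely below the bound, or a nonincreasing velocity step with a fixed pressure step.

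*Mathematics Subject Classification.* 65F10, 65N22, 34C29.

*Key words and phrases.* Uzawa algorithms, residual reduction, Oseen equations, parametric resonance.

## 1. Introduction

We study an Uzawa algorithm for nonsymmetric saddle point systems whose relaxation parameters are computed from the current residual. With sufficiently small fixed parameters, the inexact Uzawa algorithm converges, as shown by Bramble, Pasciak and Vassilev [4] and, with sharper estimates, by Bacuta, McCracken and Shu [2]. Since the permitted velocity step is small for convection dominated flows, the residual reduction method (**RRM**) of [2] replaces it by a minimal residual step. In the driven cavity experiments of [2] with stable pairs, this at least halves the number of iterations.

The justification of **RRM** in [2, Theorem 4.1] is a one step estimate in a weighted norm. Convergence is then inferred for parameters that stay bounded away from zero. However, the weights change with the step, so the estimates cannot be multiplied together. This leaves a natural question: *does **RRM** converge, at least for the Oseen problems for which it was designed?*

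For general coercive forms, a small matrix example gives a negative answer. The Oseen case is more delicate, because the recommended pressure steps are then almost constant. Our main result is that the answer is still negative, with periodic boundary conditions. Two Fourier modes make the minimal residual step oscillate, and this oscillation amplifies both modes. The step depends only on the direction of the residual, so the growth never saturates.

Variable parameters were analyzed for symmetric problems by Hu and Zou [6]. Ito, Xiang and Zou [7] extended that work, including to nonsymmetric systems, with parameter rules different from those of **RRM**. For nonsymmetric problems, the theory of Shen and Xiang [10] keeps the velocity parameter fixed, and the method of [12] solves the velocity equation exactly. The closest antecedents of our mechanism are in time integration. Skeel [11] and Piché [8] showed that varying step sizes can destabilize methods for linear oscillators. In our main theorems the step sequence is produced by the algorithm, and we must prove that it locks onto the resonance and stays there.

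Section 2 contains the notation, the algorithm and the matrix example. In Section 3 we prove an abstract divergence theorem, which we apply to continuous and discrete Oseen problems in Section 4. Two convergent modifications are analyzed in Section 5.

## 2. The Residual Reduction Algorithm

Let $\mathbf V$ and $Q$ be real Hilbert spaces with inner products $a_0(\cdot,\cdot)$ and $(\cdot,\cdot)$, and norms $|\cdot|$ and $\|\cdot\|$. Given bounded bilinear forms $a$ and $b$, define $A:\mathbf V\to\mathbf V$ and $B:\mathbf V\to Q$ by
$$a_0(A\mathbf u,\mathbf v)=a(\mathbf u,\mathbf v),\qquad (B\mathbf v,q)=b(\mathbf v,q).$$
Thus the Riesz maps are included in the operators. With $B^t$ the Hilbert transpose of $B$, we assume that
$$a(\mathbf v,\mathbf v)\ge|\mathbf v|^2,\qquad |A\mathbf v|\le M_a|\mathbf v|,\qquad m\|q\|\le|B^tq|\le M\|q\|, \tag{2.1}$$
where $m>0$ and $M$ are the best constants. The system
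$$A\mathbf u+B^tp=\mathbf f,\qquad B\mathbf u=g$$
then has a unique solution. The residuals of an approximation $(\mathbf u_k,p_k)$ are
$$\mathbf w_k=\mathbf f-A\mathbf u_k-B^tp_k,\qquad q_k=B\mathbf u_k-g.$$
The map from initial guesses to initial residuals is an affine isomorphism.

**Algorithm 2.1 (RRM, [2]).** *Choose $(\mathbf u_0,p_0)$. For $k=0,1,\dots$:*

**Step 1.** *Set*
$$\beta_k=\frac{a(\mathbf w_k,\mathbf w_k)}{|A\mathbf w_k|^2},\qquad \mathbf r_k=\mathbf w_k-\beta_kA\mathbf w_k,\qquad \gamma_k=\frac{|\mathbf r_k|}{|\mathbf w_k|}.$$
*If $\mathbf w_k=0$, take $\beta_k=1$ and $\gamma_k=0$.*

**Step 2.** *Select $\alpha_k$ with $0<\alpha_k<2(1-\gamma_k)/(\beta_kM^2)$.*

**Step 3.** *Set $\mathbf u_{k+1}=\mathbf u_k+\beta_k\mathbf w_k$ and $p_{k+1}=p_k+\alpha_kq_{k+1}$.*

The residuals satisfy
$$q_{k+1}=q_k+\beta_kB\mathbf w_k,\qquad \mathbf w_{k+1}=\mathbf r_k-\alpha_kB^tq_{k+1}. \tag{2.2}$$
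The principal rule in [2] is
$$\alpha_k=\theta\,\frac{1-\gamma_k}{\beta_k},\qquad 0<\theta<\frac2{M^2}. \tag{2.3}$$
The value called optimal there is $\theta=2/(m^2+M^2)$. The value $1/M^2$ is also suggested, and the experiments use $1.4$. By (2.1),
$$M_a^{-2}\le\beta_k\le1-\gamma_k^2.$$
Hence (2.3) gives $\alpha_k\ge\theta/2$, and both parameters are bounded away from zero.

**Example 2.2.** On the Euclidean spaces $\mathbf V=\mathbb R^2$ and $Q=\mathbb R$, take
$$A=\begin{pmatrix}8&0\\-6&125\end{pmatrix},\qquad B=(1\ \ 0),\qquad \mathbf w_0=(125,0),\qquad q_0=-1.$$
Then (2.1) holds with $m=M=1$. For the optimal value $\theta=1$ we find
$$(\beta_0,\gamma_0,\alpha_0)=(2/25,\,3/5,\,5),\qquad \mathbf w_1=(0,60),\qquad q_1=9,$$
and $(\beta_1,\gamma_1,\alpha_1)=(1/125,\,0,\,125)$. Therefore $(\mathbf w_2,q_2)=-9(\mathbf w_0,q_0)$, and by homogeneity this repeats forever.

The example relies on large jumps of $\alpha_k$. For Oseen problems we have $a(\mathbf v,\mathbf v)=|\mathbf v|^2$, so that $\gamma_k^2=1-\beta_k$ and (2.3) becomes
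$$\alpha_k=\frac{\theta}{1+\sqrt{1-\beta_k}}=\frac\theta2+O(\beta_k). \tag{2.4}$$
Large jumps are then impossible, and divergence requires a different mechanism.

## 3. Resonance of Two Modes

In this section $A=I+KN$, where $N^t=-N$ and $K$ is large. Put
$$x_k=\frac{|N\mathbf w_k|^2}{|\mathbf w_k|^2},\qquad \Delta_k=K\beta_k=\frac K{1+K^2x_k},\qquad z_k=(\mathbf w_k,Kq_k).$$
Then (2.2) reads
$$\begin{aligned}Kq_{k+1}&=Kq_k+\Delta_kB\mathbf w_k,\\ \mathbf w_{k+1}&=\mathbf w_k-\Delta_k\big[K^{-1}\mathbf w_k+N\mathbf w_k+\alpha_k(K^{-2}+x_k)B^t(Kq_{k+1})\big].\end{aligned} \tag{3.1}$$
If $N,B,\alpha_k$ are close to $N_0,B_0,\alpha_*$, this is a perturbed Euler scheme for
$$\mathbf w'=-N_0\mathbf w-\alpha_*x\,B_0^tq,\qquad q'=B_0\mathbf w,\qquad x=\frac{|N_0\mathbf w|^2}{|\mathbf w|^2}. \tag{3.2}$$
We study (3.2) by first order averaging (see [9] for the method), proving the estimates we need directly.

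A *mode $(\tau,s)$* is a pair of spaces $\mathbb C\times\mathbb C$, regarded as real Hilbert spaces, with $N_0=i\tau$ and $B_0=\sqrt s$. On such a mode, $\xi=e^{i\tau t/2}q/\sqrt s$ satisfies
$$\xi''+(\tau^2/4+\alpha_*sx)\,\xi=0,\qquad |w|=|\xi'-i\tau\xi/2|. \tag{3.3}$$
Write the coefficient of $\xi$ as $\Omega^2+\rho(t)$, with $\Omega>0$ constant, and define
$$E=|\xi'|^2+\Omega^2|\xi|^2,\qquad Z=|\xi'|^2-\Omega^2|\xi|^2+2i\Omega\operatorname{Re}(\xi'\bar\xi),\qquad L=2\Omega\operatorname{Im}(\xi'\bar\xi).$$
The factor $e^{i\tau t/2}$ cancels, so these are quadratic forms in $(w,q)$. The form $E$ is positive definite, and $E^2=|Z|^2+L^2$. Differentiation gives
$$E'=-\frac\rho\Omega\operatorname{Im}Z,\qquad Z'=2i\Omega Z+i\frac\rho\Omega(Z-E),\qquad L'=0. \tag{3.4}$$

Fix $\alpha_*,s>0$ and real numbers $\lambda_\pm$. For small $\delta>0$, consider the orthogonal sum of the two modes
$$(\tau_\pm,s_\pm)=\big(\sqrt{1\pm\delta},\ s(1+\lambda_\pm\delta)\big). \tag{3.5}$$
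We use the constants
$$\omega=\alpha_*s,\quad \Omega^2=\frac14+\omega,\quad T=\frac\pi\Omega,\quad \mu=\frac{2\omega}{1+2\omega},\quad \kappa=\frac14+\frac\omega2(\lambda_+-\lambda_-),$$
and assume the *resonance condition*
$$0<\kappa<\frac{\omega\mu}2=\frac{\omega^2}{1+2\omega}. \tag{3.6}$$
For these two modes, with $\kappa_0=\omega(\lambda_++\lambda_-)/2$,
$$x=1+\delta D,\qquad D=\frac{|w_+|^2-|w_-|^2}{|w_+|^2+|w_-|^2},\qquad \rho_\pm=\delta(\pm\kappa+\kappa_0+\omega D)+O(\delta^2). \tag{3.7}$$

We describe a state with $\operatorname{Im}(Z_+\bar Z_-)>0$ by its *size* $S=E_++E_-$ and its *shape* $\sigma=(n,y,\ell_+,\ell_-)$, where
$$n=\frac{E_+-E_-}S,\qquad \ell_\pm=\frac{L_\pm}S,\qquad (v+iy)^2=\frac{4Z_+\bar Z_-}{S^2},\quad v,y>0.$$
The shape determines $(E_\pm,Z_\pm,L_\pm)$ up to scaling and a common rotation of $Z_+$ and $Z_-$.

**Lemma 3.1.** *Assume (3.6). There are a closed solid ellipsoid $\mathcal B\subset\mathbb R^4$ of shapes and constants $c_1,\delta_1>0$ with the following property. For $0<\delta\le\delta_1$, every solution of (3.2) on the modes (3.5) with $\sigma(0)\in\mathcal B$ exists for all $t\ge0$ and satisfies*
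$$|\mathbf w(t)|^2\ge c_1S(t),\qquad S(T)\ge e^{c_1\delta}S(0),\qquad \sigma(T)\in\mathcal B_\delta.$$
*Here $\mathcal B_\delta$ is $\mathcal B$ contracted about its center by the factor $1-c_1\delta$.*

*Proof.* We first expand the solution over one period. By (3.3),
$$|w_\pm|^2=\frac{4\Omega^2+1}{8\Omega^2}X_\pm+O(\delta)E_\pm,\qquad X_\pm=E_\pm+\mu\operatorname{Re}Z_\pm-\sqrt{1-\mu^2}\,L_\pm.$$
Here $X_\pm\ge0$ and $X_++X_-\ge(1-\mu-|\ell_+|-|\ell_-|)S$. We consider only initial shapes with $|\ell_+|+|\ell_-|\le(1-\mu)/2$.

Since $|D|\le1$, equations (3.4) and (3.7) show that $E_\pm$ and $e^{-2i\Omega t}Z_\pm$ change by $O(\delta)S(0)$ on any fixed time interval. For small $\delta$ the solution therefore exists on that interval, $|\mathbf w|^2/S$ is bounded below, and
$$D(t)=D^0(2\Omega t)+O(\delta). \tag{3.8}$$
In this formula $D^0(\psi)$ is $(X_+-X_-)/(X_++X_-)$ evaluated at the initial data, with $Z_\pm$ replaced by $e^{i\psi}Z_\pm$.

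Let $\langle\cdot\rangle$ denote the mean over $0\le\psi\le2\pi$, and put $d=\langle D^0e^{-i\psi}\rangle$ and $d_0=\kappa_0+\omega\langle D^0\rangle$. Integrating (3.4), we find that the increment of $(E_\pm,Z_\pm,L_\pm)$ over $[0,T]$ equals, up to $O(\delta^2)S(0)$, the product of $\delta T/\Omega$ with the vector field
$$\dot E_\pm=-\omega\operatorname{Im}(Z_\pm\bar d),\qquad \dot Z_\pm=i(d_0\pm\kappa)Z_\pm-i\omega dE_\pm,\qquad \dot L_\pm=0. \tag{3.9}$$
This field preserves the relations $E_\pm^2=|Z_\pm|^2+L_\pm^2$, and it commutes with scaling and with common rotations. Hence it induces equations
$$\dot\sigma=\Phi(\sigma),\qquad \dot S=\Gamma(\sigma)S,$$
with smooth $\Phi$ and $\Gamma$. In particular, $\dot\ell_\pm=-\Gamma\ell_\pm$. Locally uniformly in $\sigma(0)$,
$$\sigma(T)=\sigma(0)+\frac{\delta T}\Omega\Phi(\sigma(0))+O(\delta^2),\qquad \log\frac{S(T)}{S(0)}=\frac{\delta T}\Omega\Gamma(\sigma(0))+O(\delta^2). \tag{3.10}$$

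Next we compute $\Phi$ and $\Gamma$ on the invariant set $\ell_\pm=0$. There $|Z_\pm|=E_\pm$ and $n^2+v^2+y^2=1$. At the point of evaluation, normalize $S=1$ and rotate so that $Z_++Z_-$ is positive. With $P=\sqrt{1-y^2}$ we have
$$Z_++Z_-=P,\qquad Z_+-Z_-=\frac{n+ivy}P,\qquad D^0=\frac{n+(\mu/P)(n\cos\psi-vy\sin\psi)}{1+\mu P\cos\psi}.$$
Put $R=\sqrt{1-\mu^2P^2}$ and $G=\omega\mu/(1+R)$, which are functions of $y$ alone. After division by $1+\mu P\cos\psi$, the functions $\cos\psi$, $\cos^2\psi$ and $\sin^2\psi$ have the respective means
$$-\frac{\mu P}{R(1+R)},\qquad \frac1{R(1+R)},\qquad \frac1{1+R}.$$
It follows that
$$\omega d=\frac{Gy}P\Big(\frac{ny}R+iv\Big).$$
Substitution in (3.9) gives
$$\Gamma=Gvy,\qquad \dot E_+-\dot E_-=Gvy\,\frac{R-y^2}{RP^2}\,n.$$
Moreover, $S^2y^2/2=E_+E_--\operatorname{Re}(Z_+\bar Z_-)$. When this is differentiated along (3.9), the terms containing $d$ and $d_0$ cancel, leaving $2\kappa\operatorname{Im}(Z_+\bar Z_-)=\kappa S^2vy$. Thus the derivative of $Sy$ is $\kappa Sv$. Altogether,
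$$\dot y=v(\kappa-Gy^2),\qquad \dot n=-\frac{Gvy^3(1-R)}{RP^2}\,n. \tag{3.11}$$

Because $\mu^2y^2\le R^2$,
$$\frac{d}{dy}\log(Gy^2)=\frac2y-\frac{\mu^2y}{R(1+R)}>0.$$
So $Gy^2$ increases from $0$ to $\omega\mu/2$ on $(0,1)$. By (3.6), it equals $\kappa$ at a unique $y_*\in(0,1)$. The shape $\sigma_*=(0,y_*,0,0)$ is a zero of $\Phi$, and $\Gamma(\sigma_*)>0$. The Jacobian of $\Phi$ at $\sigma_*$ is block triangular, with the four negative eigenvalues
$$-\frac{Gvy^3(1-R)}{RP^2},\qquad -v\,\frac{d}{dy}(Gy^2),\qquad -\Gamma,\qquad -\Gamma.$$

By Lyapunov's matrix theorem, there are an inner product $(\cdot,\cdot)_*$ on $\mathbb R^4$, a closed ball $\mathcal B$ about $\sigma_*$ for this product, and $c>0$ such that
$$(\Phi(\sigma),\sigma-\sigma_*)_*\le-c\|\sigma-\sigma_*\|_*^2,\qquad \Gamma(\sigma)\ge c\qquad\text{on }\mathcal B.$$
For $\sigma(0)\in\mathcal B$, formula (3.10) now yields
$$\|\sigma(T)-\sigma_*\|_*\le(1-c\delta T/\Omega)\|\sigma(0)-\sigma_*\|_*+O(\delta^2),$$
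together with the required growth of $S$. This proves the assertions on $[0,T]$ for small $\delta$. Since $\sigma(T)\in\mathcal B$, the argument can be repeated on every later period. $\square$

To obtain open sets of initial guesses for a differential equation, we must also control the remaining modes. We call $(N_0,B_0)$ a *resonant pair* if it is the orthogonal sum of

1. the two modes (3.5), with (3.6) satisfied;
2. at most countably many modes $(\tau_j,s)$ with $|\tau_j|\in[0,3/4]\cup[6/5,3/2]$;
3. a velocity space on which $B_0=0$ and $N_0$ is skew, with norm at most $3/2$.

Parts 2 and 3 may be absent. The symbols $S$ and $\sigma$ always refer to part 1. On mode $j$, define $E_j$ and $Z_j$ using $\Omega_j^2=\tau_j^2/4+\omega$. Let $E^\perp$ be the sum of all the $E_j$ and the squared norm of the component in part 3. Then $S+E^\perp$ is equivalent to the squared product norm on $\mathbf V\times Q$.

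For initial data with $\sigma\in\mathcal B$, define a comparison curve $Y(t)$ as follows. Its component in part 1 is the solution of Lemma 3.1. Its other components solve the linear equations obtained from (3.2) by setting $x=1+\delta D(t)$.

**Lemma 3.2.** *There are an integer $J$ and $\delta_0\in(0,\min\{\delta_1,1/8\}]$, depending only on $\alpha_*,s,\lambda_\pm$, such that for $0<\delta\le\delta_0$ every comparison curve satisfies*
$$\sigma(JT)\in\mathcal B_\delta,\qquad S(JT)\ge e^\delta S(0),\qquad \frac{E^\perp}S(JT)\le e^{-\delta}\,\frac{E^\perp}S(0).$$

*Proof.* The norm in part 3 is constant. On mode $j$, (3.4) holds with $\Omega_j$ in place of $\Omega$ and $\rho=\omega\delta D$. For fixed $J$, (3.8) gives
$$E_j(JT)-E_j(0)=-\frac{\omega\delta}{\Omega_j}\operatorname{Im}\Big(Z_j(0)\int_0^{JT}D^0(2\Omega t)e^{2i\Omega_jt}\,dt\Big)+O_J(\delta^2)E_j(0),$$
uniformly in $j$. The function $D^0(2\Omega t)$ is $T$-periodic and bounded by one. Summing a geometric series bounds the integral by $T/|\sin(\pi\Omega_j/\Omega)|$.

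The ratios $\Omega_j/\Omega$ lie in a compact subset of $(0,1)\cup(1,2)$ that depends only on $\omega$. Consequently,
$$E^\perp(JT)\le(1+C_1\delta+C_J\delta^2)E^\perp(0),$$
with $C_1$ independent of $J$. Choose $J$ with $c_1J\ge C_1+2$, and then $\delta_0$ with $C_J\delta_0\le1$. The claim follows by applying Lemma 3.1 on $J$ successive periods. $\square$

**Theorem 3.3.** *Let $(N_0,B_0)$ be a resonant pair with $0<\delta\le\delta_0$. There are $\varepsilon,c>0$ and a nonempty open cone $\mathcal C\subset(\mathbf V\times Q)\setminus\{0\}$ with the following property. Suppose that*
$$A=I+KN,\qquad N^t=-N,\qquad K\ge1/\varepsilon,\qquad \|N-N_0\|+\|B-B_0\|\le\varepsilon,$$
*and that $|\alpha_k-\alpha_*|\le\varepsilon$ whenever $\beta_k\le2/K^2$. If $z_0\in\mathcal C$, then the scaled residuals $z_k=(\mathbf w_k,Kq_k)$ of **RRM** satisfy*
$$|z_k|\ge c\,e^{ck/K}|z_0|,\qquad k\ge0.$$

*Proof.* From now on $\delta$ and $J$ are fixed. For a small $\eta>0$, take
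$$\varepsilon=\eta^2,\qquad \mathcal C=\{z:\ \sigma\in\operatorname{int}\mathcal B,\ E^\perp<\eta^2S\}.$$
The constants below do not depend on $\eta$, $K$ or $z_0$. By homogeneity we may assume $S(z_0)=1$.

Let $F$ be the vector field (3.2), and let $Y$ be the comparison curve starting at $z_0$. On $[0,JT]$, the curve $Y$ is bounded, its velocity component is bounded away from zero, and its components in parts 2 and 3 are $O(\eta)$. By orthogonality, those components change the quotient $x$ by only $O(\eta^2)$. Hence
$$Y'=F(Y)+O(\eta^2).$$
In a tube of fixed radius around $Y$, the field $F$ is bounded and Lipschitz, and $x\ge3/4$.

As long as $z_k$ lies in this tube, we have $1/2\le x_k\le3$. Therefore $\beta_k\le2/K^2$ and $1/(4K)\le\Delta_k\le2/K$. By (3.1),
$$z_{k+1}=z_k+\Delta_k\big(F(z_k)+O(\varepsilon)\big).$$
Put $t_k=\Delta_0+\dots+\Delta_{k-1}$. For $t_{k+1}\le JT$, subtraction gives
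$$|z_{k+1}-Y(t_{k+1})|\le(1+C\Delta_k)|z_k-Y(t_k)|+C\Delta_k\eta^2.$$
For small $\eta$, induction shows that the iterates remain in the tube and that $|z_k-Y(t_k)|\le C\eta^2$.

Let $k_1$ be the last index with $t_{k_1}\le JT$. Then $1\le k_1\le4JTK$ and $|z_{k_1}-Y(JT)|\le C\eta^2$. By Lemma 3.2, if $\eta$ is small enough, the point $z_{k_1}$ satisfies
$$\sigma\in\operatorname{int}\mathcal B,\qquad S\ge e^{\delta/2},\qquad \sqrt{E^\perp/S}\le e^{-\delta/2}\eta+C\eta^2<\eta.$$
Thus $z_{k_1}\in\mathcal C$, and the argument can be restarted.

Each cycle takes at most $4JTK$ steps and multiplies $S$ by at least $e^{\delta/2}$. Within a cycle, $|z_k|$ stays above a fixed multiple of its starting value. This proves the estimate. $\square$

Along these trajectories $x_k=1+O(\delta)+O(\eta^2)$. An arbitrarily small relative oscillation of $\beta_k$ is therefore enough to cause divergence.

## 4. Divergence for Periodic Oseen Problems

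On a two dimensional torus, consider
$$-\Delta\mathbf u+\nu^{-1}(\mathbf U\cdot\nabla)\mathbf u+\nabla p=\mathbf f,\qquad \operatorname{div}\mathbf u=0.$$
The wind $\mathbf U$ is bounded and divergence free, and the pressure is scaled as in [2]. Let $\mathbf V$ consist of the periodic $H^1$ fields of mean zero, and let $Q=L^2_0$. The forms are
$$a_0(\mathbf u,\mathbf v)=\int\nabla\mathbf u:\nabla\mathbf v,\qquad a(\mathbf u,\mathbf v)=a_0(\mathbf u,\mathbf v)+\frac1\nu\int(\mathbf U\cdot\nabla)\mathbf u\cdot\mathbf v,\qquad b(\mathbf v,q)=-\int q\operatorname{div}\mathbf v.$$
With the $L^2$ inner product on $Q$ we have $m=M=1$, so (2.3) allows every $\theta\in(0,2)$. Changing this inner product amounts to preconditioning the pressure update.

**Theorem 4.1.** *Let the torus have periods $2\pi$ and $4\pi$. Fix $\theta\in(0,2)$, and let $\alpha_k$ be given by (2.3) or by $\alpha_k=\theta/2$.*

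*(i) Suppose that $\theta>(1+\sqrt5)/2$ and that $Q$ has the $L^2$ inner product. There are a constant wind $\mathbf U_0$ and $\varepsilon,c>0$ such that, whenever $\|\mathbf U-\mathbf U_0\|_{L^\infty}\le\varepsilon$ and $0<\nu\le\varepsilon$, the residuals of **RRM** satisfy*
$$|\mathbf w_k|+\nu^{-1}\|q_k\|\ge c\,e^{c\nu k}\big(|\mathbf w_0|+\nu^{-1}\|q_0\|\big)>0$$
*for a nonempty open set of initial guesses in $\mathbf V\times Q$.*

*(ii) For every $\theta\in(0,2)$ and $\varepsilon_0>0$, the same conclusion holds for some inner product on $Q$ whose norm is within a factor $1+\varepsilon_0$ of the $L^2$ norm. One can arrange that $\theta<2/M^2$, together with either of the normalizations $M=1$ or $m^2+M^2=2$.*

*Proof.* Take $K=1/\nu$, $s=1$ and $\omega=\alpha_*=\theta/2$. By (2.4), the hypothesis on $\alpha_k$ in Theorem 3.3 holds for small $\nu$.

For a constant wind $\mathbf U_0$, the problem splits over the pairs of nonzero wave vectors $\pm\mathbf j\in\mathbb Z\times\frac12\mathbb Z$. After normalization, the gradient fields $\operatorname{Re}(iw\,\mathbf j\,e^{i\mathbf j\cdot\mathbf x})$ and the pressures $\operatorname{Re}(qe^{i\mathbf j\cdot\mathbf x})$ form the mode
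$$(\tau_{\mathbf j},1),\qquad \tau_{\mathbf j}=\mathbf U_0\cdot\mathbf j/|\mathbf j|^2.$$
On the solenoidal fields, $B_0=0$ and $N_0$ is skew, with norm $\sup|\tau_{\mathbf j}|$.

Let $\mathbf j_\pm=(1,\pm1/2)$, and determine $\mathbf U_0$ by $\tau_{\mathbf j_\pm}=\sqrt{1\pm\delta}$. Then $\mathbf U_0=(5/4,0)+O(\delta)$. For $\mathbf j=\pm(1,0)$ we get $|\tau_{\mathbf j}|=5/4+O(\delta)$. Every other wave vector different from $\pm\mathbf j_+$ and $\pm\mathbf j_-$ has $|j_1|/|\mathbf j|^2\le1/2$, so that $|\tau_{\mathbf j}|\le5/8+O(\delta)$ uniformly. For small $\delta$, the conditions on parts 2 and 3 of a resonant pair are met.

For (i), we have $\lambda_\pm=0$ and $\kappa=1/4$. Condition (3.6) becomes $\theta^2>1+\theta$, which is the hypothesis on $\theta$.

For (ii), choose $\lambda_+-\lambda_-<0$ so that (3.6) holds. Divide the $L^2$ inner product on the pressure modes $\mathbf j_\pm$ by $1+\lambda_\pm\delta$. This changes their parameters to $s_\pm=1+\lambda_\pm\delta$ and leaves all other modes unchanged. The choice $\lambda_-=0$ gives $M=1$, and the choice $\lambda_-=-\lambda_+$ gives $m^2+M^2=2$. For small $\delta$, the norm is as close to the $L^2$ norm as required, and $\theta<2/M^2$.

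Finally, a divergence free wind $\mathbf U$ gives a skew operator $N$, and Poincaré's inequality gives $\|N-N_0\|\le2\|\mathbf U-\mathbf U_0\|_{L^\infty}$. Both assertions now follow from Theorem 3.3. $\square$

Taking $\theta=1$ in (ii) covers each of the choices $2/(m^2+M^2)$ and $1/M^2$ proposed in [2].

A discretization can itself supply the difference between $s_+$ and $s_-$. We show this for the periodic version of the equal order pair used in [2, Section 6]. Divide the unit torus into squares of side $h$, each cut by its diagonal of slope one. Let $\mathbf V_h$ consist of the continuous piecewise linear fields of mean zero. Let $Q_h$ be the $L^2$ projection of $\operatorname{div}\mathbf V_h$ onto the continuous piecewise linear functions, with the $L^2$ inner product. Here $M\le1$.

**Theorem 4.2.** *Fix $\theta\in(0,2)$ and a constant wind $\mathbf U\ne0$. There are $h_0,c_0>0$ such that, for $h\le h_0$ and $0<\nu\le c_0h$, **RRM** on $\mathbf V_h\times Q_h$ diverges geometrically from some initial guess. This holds for (2.3) and for $\alpha_k=\theta/2$.*

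*Proof.* At the grid frequency $\zeta=(\zeta_1,\zeta_2)\in2\pi h\mathbb Z^2$, the stiffness, mass and gradient matrices have symbols $\Lambda$, $h^2H$ and $ih\mathbf d$, where
$$\Lambda=4-2\cos\zeta_1-2\cos\zeta_2,\qquad H=\tfrac16\big(3+\cos\zeta_1+\cos\zeta_2+\cos(\zeta_1+\zeta_2)\big),$$
$$d_1=\tfrac13\big(2\sin\zeta_1-\sin\zeta_2+\sin(\zeta_1+\zeta_2)\big),$$
and $d_2$ is obtained by exchanging $\zeta_1$ and $\zeta_2$. If $\mathbf d\ne0$, the velocities parallel to $\mathbf d$ and the pressures at the frequencies $\pm\zeta$ form an invariant copy of $\mathbb C\times\mathbb C$. After normalization, $A=1+i(h/\nu)\Psi_1$ and $B=\sqrt{\Psi_2}$ on this copy, where
$$\Psi=(\Psi_1,\Psi_2)=\Big(\frac{\mathbf U\cdot\mathbf d}\Lambda,\ \frac{|\mathbf d|^2}{\Lambda H}\Big).$$

At $\zeta=(\pi,\pi)$ we have $\mathbf d=0$, $\Lambda=8$, $H=1/3$ and $\det(\partial\mathbf d/\partial\zeta)=-1/3$. Thus $\mathbf d$ is a local coordinate, in which
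$$\det\frac{\partial\Psi}{\partial\mathbf d}=\frac3{32}(U_1d_2-U_2d_1)+O(|\mathbf d|^2).$$
Hence there is a point $\zeta_*$ at which $\Psi$ is a local diffeomorphism and $\Psi(\zeta_*)=(\tau_*,s)$ has positive components.

Take $\alpha_*=\theta/2$, and choose $\lambda_\pm$ satisfying (3.6). For a sufficiently small fixed $\delta$, there are points $\zeta_\pm$ near $\zeta_*$ with
$$\Psi(\zeta_\pm)=\big(\tau_*\sqrt{1\pm\delta},\ s(1+\lambda_\pm\delta)\big).$$
Every sufficiently fine frequency grid approximates both points within the tolerance of Theorem 3.3. The two resulting modes are distinct, and hence orthogonal, because their values of $|\Psi_1|$ differ. Apply that theorem on their sum, with $K=\tau_*h/\nu$. $\square$

## 5. Convergent Residual Reduction Algorithms

We return to the general assumptions (2.1), and write $\mathbf e_k=\mathbf u-\mathbf u_k$ and $\pi_k=p-p_k$. The errors satisfy
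$$\mathbf r_k=A\mathbf e_{k+1}+B^t\pi_k,\qquad \pi_{k+1}=\pi_k+\alpha_kB\mathbf e_{k+1},\qquad \mathbf w_{k+1}=\mathbf r_k+\alpha_kB^tB\mathbf e_{k+1}. \tag{5.1}$$
Our first modification changes only Step 2. Conditions relating inner accuracy to convergence are classical for symmetric problems [1, 3, 5], and norms combining the velocity residual with the pressure error appear in [6, 7]. The point here is that the norm can be taken independent of $k$.

**Theorem 5.1.** *Let $0<\vartheta<1$, and suppose that*
$$0<\alpha_k\le\frac\vartheta{M^2}\,\frac{1-\gamma_k^2}{1+\gamma_k^2}. \tag{5.2}$$
*Then $\mathcal F_k=|\mathbf w_k|^2+M^2\|\pi_k\|^2$ satisfies*
$$\mathcal F_{k+1}\le\Big(1-\frac{(1-\sqrt\vartheta)(1-\vartheta)}3\,\frac{\alpha_km^2}{M_a^2}\Big)\mathcal F_k.$$
*In particular, **RRM** converges if $\sum\alpha_k=\infty$. It converges geometrically if equality holds on the right of (5.2) at every step.*

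*Proof.* Write $\eta=\alpha_kM^2$, $\gamma=\gamma_k$, $\mathbf w=\mathbf w_k$ and $\mathbf e=\mathbf e_{k+1}$. By (5.1) and (2.1),
$$\begin{aligned}|\mathbf w_{k+1}|^2&\le\gamma^2|\mathbf w|^2+2\eta\gamma|\mathbf w||\mathbf e|+\eta^2|\mathbf e|^2,\\ M^2\|\pi_{k+1}\|^2&\le M^2\|\pi_k\|^2+2\eta\gamma|\mathbf w||\mathbf e|-2\eta|\mathbf e|^2+\eta^2|\mathbf e|^2.\end{aligned}$$
Thus $\mathcal F_{k+1}\le\mathcal F_k-\mathcal D+4\eta\gamma|\mathbf w||\mathbf e|$, where
$$\mathcal D=(1-\gamma^2)|\mathbf w|^2+2\eta(1-\eta)|\mathbf e|^2\ge(1-\vartheta)\eta\,(|\mathbf w|^2+|\mathbf e|^2).$$
Condition (5.2) implies
$$2\eta\gamma^2\le(\vartheta-\eta)(1-\gamma^2)\le\vartheta(1-\eta)(1-\gamma^2).$$
The arithmetic-geometric mean inequality then gives $4\eta\gamma|\mathbf w||\mathbf e|\le\sqrt\vartheta\,\mathcal D$.

Also, (5.1) gives $m\|\pi_k\|\le|\mathbf w|+M_a|\mathbf e|$, and so
$$\mathcal F_k\le3(MM_a/m)^2(|\mathbf w|^2+|\mathbf e|^2).$$
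Combining these estimates proves the contraction. The last assertions follow from $|\mathbf e_k|\le|\mathbf w_k|+M\|\pi_k\|$ and $1-\gamma_k^2\ge M_a^{-2}$. $\square$

As $\gamma_k\to1$, condition (5.2) permits $\alpha_kM^2\le c(1-\gamma_k^2)$ for any $c<1/2$. If the step may be chosen freely below the bound, as in Step 2, this range cannot be enlarged by more than a factor $4\pi^2/9<4.4$.

**Proposition 5.2.** *Let $c>2\pi^2/9$. For every sufficiently large integer $P$, there is a problem with $m=M=1$ and $a(\mathbf v,\mathbf v)=|\mathbf v|^2$ on which **RRM** diverges geometrically from some initial guess, with $\gamma_k=\cos(2\pi/P)$ and a $P$-periodic sequence $0<\alpha_k\le c(1-\gamma_k^2)$.*

*Proof.* Let $t=2\pi/P$, $\mathbf V=Q=\mathbb C$, $B=1$ and $A=1+i\cot t$. For nonzero residuals, $\beta_k=\beta=\sin^2t$, $\gamma_k=\cos t$ and $r_k=e^{-it}\cos t\,w_k$.

Choose a continuous, even, $2\pi$-periodic function $\varphi$ with $0<\varphi\le c$ and
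$$2\varphi_1^2>\varphi_0,\qquad\text{where }\ \varphi_0=\langle\varphi\rangle,\quad \varphi_1=\langle\varphi\cos\psi\rangle.$$
Such a function is obtained by approximating $c$ times the indicator of $|\psi|<\pi/3$, for which $\varphi_0=c/3$ and $\varphi_1=c\sqrt3/(2\pi)$. Set $\alpha_k=\beta\varphi((k+1)t)$, and consider the complex linear recurrence
$$\mathbf e_{k+1}=\mathbf e_k-\beta w_k,\qquad w_{k+1}=e^{-it}\cos t\,w_k+\alpha_k\mathbf e_{k+1}.$$

For bounded initial data and $k\le P$, we have $w_k=e^{-ikt}w_0+O(t)$ and $\mathbf e_k=\mathbf e_0+O(t)$. Summing over a period gives
$$w_P=(1-\pi t)w_0+2\pi t\varphi_1\mathbf e_0+o(t),\qquad \mathbf e_P=\mathbf e_0+O(t^2).$$
The period matrix is therefore
$$I+\pi t\left[\begin{pmatrix}-1&2\varphi_1\\0&0\end{pmatrix}+o(1)\right].$$
It has an eigenvector $(w_0,\mathbf e_0)=(2\varphi_1+o(1),\,1)$. Along the corresponding solution $w_k\ne0$, so this solution is a trajectory of **RRM**. By (5.1),
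$$\begin{aligned}|\pi_P|^2-|\pi_0|^2&=\sum_{k<P}\Big[2\alpha_k\big(\operatorname{Re}(r_k\bar{\mathbf e}_{k+1})-|\mathbf e_{k+1}|^2\big)+\alpha_k^2|\mathbf e_{k+1}|^2\Big]\\&=2\beta P\big(2\varphi_1^2-\varphi_0+o(1)\big)>0.\end{aligned}$$
Since $\pi_k=w_k-A\mathbf e_k$ is a complex linear function of the state, the eigenvalue has modulus greater than one. $\square$

The steps permitted by (5.2) can be as small as $M^{-2}M_a^{-2}$ in order of magnitude. Our second modification keeps a pressure step of order $M^{-2}$ and suppresses the oscillation of $\beta_k$ instead. Nonincreasing adaptive steps are a familiar device for variational inequalities; see, for example, [13].

**Algorithm 5.3 (Monotone RRM).** *Fix $0<\alpha<1/M^2$ and put $\beta_{-1}=1$. Run Algorithm 2.1 with $\alpha_k=\alpha$ and*
$$\beta_k=\min\Big\{\beta_{k-1},\ \frac{a(\mathbf w_k,\mathbf w_k)}{|A\mathbf w_k|^2}\Big\},$$
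*taking $\beta_k=\beta_{k-1}$ if $\mathbf w_k=0$.*

**Theorem 5.4.** *Algorithm 5.3 converges from every initial guess. For $k\ge1$, the quantity $\mathcal G_k=\beta_{k-1}|\mathbf r_{k-1}|^2+\alpha\|q_k\|^2$ satisfies*
$$\mathcal G_{k+1}\le\Big(1+\frac1{M_a^2}\min\Big\{\frac{1-\alpha M^2}3,\ \frac{\alpha m^2}2\Big\}\Big)^{-1}\mathcal G_k.$$

*Proof.* Write $\beta=\beta_k\in[M_a^{-2},1]$. Expanding the squares in (2.2) gives
$$\beta|\mathbf r_{k-1}|^2+\alpha\|q_k\|^2=\beta|\mathbf w_k|^2+\alpha\|q_{k+1}\|^2-\alpha\beta^2\|B\mathbf w_k\|^2+\alpha^2\beta|B^tq_k|^2.$$
The left side is at most $\mathcal G_k$, because $\beta\le\beta_{k-1}$. Since $\beta|A\mathbf w_k|^2\le a(\mathbf w_k,\mathbf w_k)$, we also have $|\mathbf r_k|^2\le(1-\beta)|\mathbf w_k|^2$. Therefore
$$\mathcal G_k-\mathcal G_{k+1}\ge\beta^2(1-\alpha M^2)|\mathbf w_k|^2+\alpha^2\beta m^2\|q_k\|^2.$$
On the other hand, (2.2) gives $\mathcal G_{k+1}\le3\beta|\mathbf w_k|^2+2\alpha\|q_k\|^2$. Comparing the two bounds proves the estimate. Hence $\mathbf r_k$, $q_k$ and $\mathbf w_k$ tend to zero, and so do the errors. $\square$

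For $\alpha=1/(2M^2)$ the factor is $\big(1+m^2/(6M^2M_a^2)\big)^{-1}$. This is the same order of convergence that [2, Theorem 3.5] guarantees for fixed parameters, and the algorithm needs neither $m$ nor $M_a$. Theorem 5.4 also applies to every problem in Theorems 4.1 and 4.2 with the same constant step $\alpha=\theta/2$. In that comparison, the convergent and divergent algorithms differ only in whether $\beta_k$ may increase.

## 6. Conclusion

A locally optimal velocity step does not guarantee convergence of **RRM**, even when both parameters are bounded away from zero and satisfy the restriction of [2]. For the periodic Oseen problems of Section 4, the algorithm generates a resonance that no fixed damping factor $\theta$ rules out. Convergence is restored by the bound (5.2) with nonsummable steps, or by Algorithm 5.3.

Our divergence theorems for Oseen problems are asymptotic in the viscosity and concern periodic boundary conditions, so they do not conflict with the cavity computations of [2]. They do not cover the further choice $\alpha_k=\gamma_k\beta_k$ mentioned there. They also leave undecided the continuous problem with the exact $L^2$ pressure product and $\theta\le(1+\sqrt5)/2$.
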